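# Shared Technology, Private Costs: The Sample Complexity of Contract Design under the First-order Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal contracts repeatedly with agents who share a production technology and differ arbitrarily in their convex effort costs. She knows neither the technology nor the costs, and she sees only which of $m$ outcomes occurs. Under the convexity condition of the first-order approach, the existing worst-case regret guarantees for this problem are of order $T^{m/(m+1)}$.

We determine its sample complexity up to a polynomial, for every number of outcomes. With $\ell=\log(1/\varepsilon)$, the number $N$ of rounds needed to find an $\varepsilon$-optimal monotone bounded contract satisfies
$$\log N=\Theta\big(\ell+\min\{m,\ell\}\cdot\log(\ell+\min\{m,1/\varepsilon\})\big).$$
In particular, $(1/\varepsilon)^{O(\log(1/\varepsilon))}$ rounds suffice however many outcomes there are, and no bound polynomial in $m$ and $1/\varepsilon$ is possible. For fixed $m$ we obtain regret exponents that do not depend on $m$. With strongly convex costs, the regret is $\widetilde O(T^{5/6})$ for stochastic arrivals and $\widetilde O(T^{7/8})$ for adversarial arrivals.

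## 1 Introduction

In the standard model of moral hazard [13], a principal rewards outcomes because she cannot observe effort. Often she offers the same task to many agents. The task determines how effort turns into outcomes, while the cost of effort varies from person to person. A platform that launches a new task knows neither of these, and must learn what to pay by experimenting.

Without further structure, this is slow. With $m$ outcomes the minimax regret is $\widetilde\Theta(T^{m/(m+1)})$ [2, 20]. Zuo [21] proposed to exploit continuous effort and the first-order approach. For heterogeneous agents, that work uses Rogerson's convexity condition (CDFC) [16] to reduce the problem to Lipschitz bandits. The worst-case exponent of the resulting bound still tends to one as $m$ grows. For identical agents, it obtains polynomial sample complexity by recovering the technology and the cost.

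This recovery does not extend to a population. Every contract now induces an unknown mixture of efforts, and the principal may never see the outcome distribution of a single effort level. This leads to our question:

> *Does the first-order approach remove the curse of dimensionality when agents have private costs and their common technology is unknown?*

It reduces the cost of learning to a quasi-polynomial, and we show that it can do no more.

### 1.1 Summary of Results

**The sample complexity for any number of outcomes.** Theorem 1 gives upper and lower bounds that match up to a polynomial. The sample complexity is polynomial in $1/\varepsilon$ exactly when $m=O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$. Its supremum over $m$ is $(1/\varepsilon)^{\Theta(\log(1/\varepsilon))}$. The distribution of cost functions is unrestricted. If the technology is known, the problem is polynomial for every $m$ (Proposition 1).

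**Regret exponents that do not depend on the number of outcomes.** Theorem 2 replaces the exponent $m/(m+1)$ by an absolute constant, for both stochastic and adversarial arrivals.

**Learning the response to every contract.** Both results follow from Theorem 3, which estimates the population's response to all suitably perturbed contracts at once. The experiments are non-adaptive, and each is a small perturbation of a contract with logarithmically many bonus thresholds.

### 1.2 Organization of Paper

Section 2 sets up the model. Section 3 presents the structural property, the algorithm and the results. Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bound. Section 7 lists open questions.

### 1.3 Additional Related Works

Online contract design was introduced by Ho, Slivkins and Vaughan [12]. Bacchiocchi et al. [5] treat agents with few actions. Dütting et al. [9] study learning when the principal observes sampled types. The closest works are compared with ours in Section 3.3.

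Several of our tools have precedents.

- Pricing each increment of effort separately is the moral hazard analogue of the demand profile in nonlinear pricing [18].
- Lemma 3 applies the standard inequality between trace and rank; see Alon [3].
- Lemma 4 is related to pointwise bounds for Fourier-sparse signals [7].
- Lemma 5 is an analytic relative of small-support arguments in identity testing [1] and population recovery [17].
- Our estimator is a minimum-distance estimator in the sense of Yatracos [19].
- Mixing a contract with the principal's values to make it robust is due to Dütting, Roughgarden and Talgam-Cohen [10].

## 2 The Model and Preliminaries

### 2.1 Basic Components

Both parties are risk-neutral. There are $m\ge2$ outcomes with known values $0=\pi_1<\dots<\pi_m\le1$, which form the vector $\boldsymbol\pi$. An agent chooses an effort $a\in[0,1]$. Outcome $j$ then has probability $f_j(a)$, and we put $G_j(a)=\sum_{k\ge j}f_k(a)$.

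As in [21], contracts are monotone and bounded: $0\le s_1\le\dots\le s_m\le1$. This restriction applies both to the learner and to the benchmark. An agent with cost $c$ maximizes $\langle s,f(a)\rangle-c(a)$ and breaks ties in the principal's favor. The principal receives $u_{\mathsf P}(a;s)=\langle\boldsymbol\pi-s,f(a)\rangle$.

**Assumption 1.**

1. All agents have the same technology $G$.
2. Each $G_j$ is concave (CDFC) and $L$-Lipschitz, where $L\ge1$ is known.
3. Each cost function is continuous, nondecreasing and convex, with $c(0)=0$.

We write $g=G'$ and $c'$ for right derivatives. Each $g_j$ is nonincreasing, and $g_1=0$.

### 2.2 Repeated Interactions

An *instance* is a technology $G$ together with a distribution $\mathcal D$ over costs, satisfying Assumption 1. The principal knows neither. In each round she posts a contract to a fresh agent drawn from $\mathcal D$ and observes the outcome.

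Let $U(s)$ be her expected utility and let $\mathtt{OPT}=\sup_sU(s)$. The sample complexity $N(m,\varepsilon)$ is the least number of rounds with which, for every $\boldsymbol\pi$, some learner outputs a contract $\hat s$ satisfying $\mathbb E[\mathtt{OPT}-U(\hat s)]\le\varepsilon$ on every instance.

Regret is the expected shortfall over $T$ rounds relative to the best fixed contract. Under *adversarial arrival*, the costs are an arbitrary sequence fixed in advance. Logarithms are natural unless a base is shown.

### 2.3 Contracts as Points of a Simplex

A base payment does not affect incentives, so we take $s_1=0$. Let $\Delta=\{x\in\mathbb R^m_{\ge0}:\sum_jx_j=1\}$. A point $x\in\Delta$ represents the contract $s(x)_j=x_2+\dots+x_j$, with $x_1$ as slack. Let $p\in\Delta$ be the point with $s(p)=\boldsymbol\pi$. Summation by parts gives
$$\langle s(x),f(a)\rangle=\sum_{j\ge2}x_jG_j(a),\qquad u_{\mathsf P}(a;s(x))=\sum_{j\ge2}(p_j-x_j)G_j(a).$$

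## 3 Learning Contracts for Agents with Private Costs

### 3.1 Structural Property: A Continuum of Pricing Problems

We perturb every contract before posting it. Fix $\alpha\in[0,1/4]$, $\sigma\in(0,1/4]$ and an integer $R\ge2$, and put $\rho=1-\alpha-\sigma$. Let $Z_2,\dots,Z_m$ be independent, each a sum of $R$ independent uniform variables on $[0,1/(mR)]$. Put $Z_1=1-\sum_{j\ge2}Z_j$.

To *query* $x\in\Delta$ means to draw a fresh $Z$ and post $s(X(x))$, where
$$X(x)=\rho x+\alpha p+\sigma Z\in\Delta .$$
Let $\Gamma_j(x)$ be the probability that this query produces an outcome of index at least $j$. We call $\Gamma$ the *response* of the instance. We only query points of the grid
$$\mathcal X=\Delta\cap Q^{-1}\mathbb Z^m,\qquad Q=\lceil m/\sigma\rceil .$$

**Lemma 1.** *Let $F_a(z)=\Pr_{c\sim\mathcal D}[c'(a)<z]$. Then*
$$\Gamma_j(x)=G_j(0)+\int_0^1g_j(a)\;\mathbb E\,F_a\big(\langle g(a),X(x)\rangle\big)\,da .$$

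In words, the contract offers the price $\langle g(a),X\rangle$ for the increment of effort at $a$, and $F_a$ is the supply curve of that increment. This extends the correspondence between linear contracts and pricing in [21] to all monotone contracts.

The directions $g(a)$ lie on one monotone curve. We will deduce that $\Gamma_j$ is very close to a small translation-invariant space of functions. That space is unknown, but a single sampling design works for all such spaces.

### 3.2 Algorithm and Main Results

**Theorem 1.** *Fix $L\ge1$. For all sufficiently small $\varepsilon$ and all $m\ge2$, with $\ell=\log(1/\varepsilon)$,*
$$\log N(m,\varepsilon)=\Theta\Big(\ell+\min\{m,\ell\}\cdot\log\big(\ell+\min\{m,1/\varepsilon\}\big)\Big).$$
*The constants depend only on $L$. The lower bound holds even if every $G_j$ is nondecreasing, that is, under first-order stochastic dominance.*

**Theorem 2.** *Treat $L$, and the known strong convexity parameter $\lambda$ where it appears, as constants. The following guarantees are achievable.*

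| Costs | Sample complexity | Stochastic regret | Adversarial regret |
|---|---|---|---|
| $\lambda$-strongly convex | $\widetilde O(\varepsilon^{-5})$ | $\widetilde O(T^{5/6})$ | $\widetilde O(T^{7/8})$ |
| convex | $\widetilde O(\varepsilon^{-8})$ | $\widetilde O(T^{8/9})$ | $\widetilde O(T^{10/11})$ |

*Here $\widetilde O$ hides a factor $(m\log(1/\varepsilon))^{O(m)}$ or $(m\log T)^{O(m)}$.*

A factor of this kind is unavoidable. Any bound $N(m,\varepsilon)\le C(m)\varepsilon^{-c}$ with an absolute constant $c$ requires $C(m)\ge m^{(1-o(1))m}$ (Remark 1).

The upper bounds rest on the following estimation result.

**Theorem 3.** *Let $\eta,\beta\in(0,1/4]$ and $\Lambda=\lceil\log(mL/(\sigma\eta))\rceil$. For each budget below there are a choice of $R$ and a non-adaptive procedure with the following guarantee. It outputs the response $\widehat\Gamma$ of some instance, and with probability at least $1-\beta$,*
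$$\max_{j}\max_{x\in\mathcal X}|\widehat\Gamma_j(x)-\Gamma_j(x)|\le\eta .$$

*(a) $(m\Lambda)^{O(m)}\sigma^{-3}\eta^{-2}\log(1/\beta)$ queries. Here it suffices that the agents are independent and that the average of their cost distributions is $\mathcal D$.*

*(b) $\exp\big(O(\Lambda+\min\{m,\Lambda\}\log(m\Lambda))\big)\log(1/\beta)$ queries.*

When $m$ is very large, we merge outcomes. A partition of $[m]$ into intervals, called *cells*, is *admissible* if $\{1\}$ is a cell and $\pi_j$ varies by at most $\sigma$ within each cell. The *coarse instance* has the cells as its outcomes, each valued at its largest $\pi_j$. Its tail functions are among the $G_j$, so it satisfies Assumption 1. Its contracts are the original contracts that are constant on cells.

**Algorithm 1.** Set $\alpha=\varepsilon/100$ and $\sigma=\eta=\alpha^2$.

1. If $m\le1/\varepsilon$, use singleton cells. Otherwise start from an admissible partition with $O(1/\sigma)$ cells.
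2. *Estimation.* Apply Theorem 3(b) to the coarse instance.
3. *Refinement.* Suppose some non-singleton cell has estimated probability above $10\sigma$ at some $x\in\mathcal X$. Query $x$ repeatedly. Split the cell into its empirical median outcome and the parts on either side, and return to step 2.
4. *Optimization.* Otherwise choose $\hat x\in\mathcal X$ to maximize $\widehat U(x)=\sum_{j\ge2}(p_j-x_j)\widehat\Gamma_j(x)$. Output one draw of $s(X(\hat x))$.

The superpolynomial cost in Theorem 1 disappears when only the costs are unknown.

**Proposition 1.** *If $G$ is known, then $(L/\varepsilon)^{O(1)}$ rounds suffice, for every $m$ and every $\mathcal D$.*

### 3.3 Discussion of Results

For strongly convex costs, Zuo [21] obtains regret $\widetilde O(T^{(z+1)/(z+2)})$, where the zooming dimension $z$ is at most $m-1$. That result lets technologies differ across agents. Theorem 2 shows that when they do not, the exponent stays bounded away from one. Ai, Simchi-Levi and Zhong [2] prove that $m/(m+1)$ is the optimal exponent for unrestricted instances and bounded contracts.

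Earlier exponents that are independent of $m$ concern settings with only one of our two unknowns.

- **One agent type.** Chen et al. [8] prove polynomial sample complexity under stochastic dominance and diminishing returns, and name distributions over types as a direction for future work. Zuo [21] proves a bound of $\widetilde O(\varepsilon^{-6})$.
- **Known technology.** Bernasconi, Castiglioni and Celli [6] obtain regret $T^{3/4}$, up to factors polynomial in the instance size, for a scalar cost type with bounded density. Poiani, Bernasconi and Celli [15] obtain $T^{2/3}$ for two actions. Proposition 1 uses approximate linearity in the spirit of [6], but allows arbitrary convex costs.

Our results have three limitations. First, we use monotone contracts, whereas [2, 6, 8, 15] allow non-monotone ones. Second, we bound the number of interactions and make no claim about running time. Third, the exponents in Theorem 2 are not claimed to be optimal. For example, $5/6$ improves on $m/(m+1)$ only when $m\ge6$.

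## 4 Proofs of the Structural Properties

**Proof of Lemma 1.** Fix $X$ and $c$, and let $a^*$ be a best response. The agent's objective is concave, with right derivative $\langle g(a),X\rangle-c'(a)$. If this is positive then $a<a^*$, and if it is negative then $a\ge a^*$.

When $g(a)\ne0$, the variable $\langle g(a),X\rangle$ has a density and is independent of $c$. The derivative is therefore nonzero almost surely. Now take expectations in $G_j(a^*)=G_j(0)+\int_0^1g_j(a)\mathbf 1\{a<a^*\}\,da$. ∎

### 4.1 Approximation by a Translation-Invariant Space

Put $M=\lceil4mR/\sigma\rceil$. Let $r\ge1$ and $1/\gamma\ge2M$ be integers. For a nonempty set $W\subset\gamma\mathbb Z^m\cap[-1,1]^m$, let $E(W)$ be the span of the functions
$$q(x)\cos(k\rho\langle w,x\rangle),\qquad q(x)\sin(k\rho\langle w,x\rangle).$$
Here $w\in W$, $k\in\{0,\dots,M\}$, and $q$ is a polynomial of degree less than $r$. This space is invariant under translations. Define
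$$J=\frac{34mR}{\gamma},\qquad \delta=6LM\big(2^{-R}+(M\gamma)^r\big),\qquad K_n=3JM\binom{n+r}{n}.$$

**Lemma 2.** *There is a set $W$ with $|W|\le J/2$, depending on the instance only through $G$, such that every $\Gamma_j$ is within $\delta/2$ of an element of $E(W)$, uniformly on $\Delta$. Hence, for any two instances, $\Gamma_j-\Gamma'_j$ is within $\delta$ of some $E(W)$ with $|W|\le J$.*

**Proof.** Efforts with $\|g(a)\|_\infty\le L2^{-R}$ contribute at most $L2^{-R}$ to the integral in Lemma 1. Discard them. For the remaining efforts put $w(a)=g(a)/\|g(a)\|_\infty$.

*Covering the directions.* Divide these efforts into $R$ classes according to $\|g(a)\|_\infty\in(t/2,t]$, where $t=L2^{-i}$ and $0\le i<R$. Within a class, each $g_j$ is monotone and lies in $[-t,t]$. Hence the vector $\lfloor8g(a)/(\gamma t)\rfloor$ takes at most $1+16(m-1)/\gamma$ values.

Two efforts that share a class and a value have directions within $\gamma/2$ of each other in the maximum norm. Round one representative of each value to the grid, and add the zero vector. This gives a set $W$ of size at most $17mR/\gamma$ such that each $w(a)$ is within $\gamma$ of some $\bar w\in W$.

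*Truncating frequencies.* Fix $a$ and write $w=w(a)$. Let $\phi$ be a $2\pi$-periodic function with values in $[0,1]$ that equals $F_a(\|g(a)\|_\infty z)$ for $|z|\le1$. The expectation in Lemma 1 is $\mathbb E\,\phi(\rho\langle w,x\rangle+Y)$, where $Y=\langle w,\alpha p+\sigma Z\rangle$.

We have $w_1=0$, and $|w_j|=1$ for some $j\ge2$. So for $k\ne0$,
$$|\mathbb Ee^{\mathrm ikY}|\le\Big(\frac{2mR}{\sigma|k|}\Big)^R\le\Big(\frac M{2|k|}\Big)^R .$$
The continuous function $z\mapsto\mathbb E\phi(z+Y)$ thus has an absolutely convergent Fourier series, with coefficients of modulus at most one. The terms with $|k|>M$ sum to at most $2M2^{-R}$ in modulus.

*Rounding the direction.* For $|k|\le M$ and $x\in\Delta$, we have $|k\rho\langle w-\bar w,x\rangle|\le M\gamma$. Replace $e^{\mathrm ik\rho\langle w-\bar w,x\rangle}$ by its Taylor polynomial of degree $r-1$. This costs at most $(M\gamma)^r$ for each of the $2M$ nonzero frequencies, and the real part of the result lies in $E(W)$.

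Multiply by $g_j(a)$ and integrate over $a$. The total error is at most $L\big(2^{-R}+2M2^{-R}+2M(M\gamma)^r\big)\le\delta/2$. ∎

### 4.2 A Design That Works for Every Such Space

Throughout this subsection, $h\in E(W)$ and $|W|\le J$.

**Lemma 3.** *Let $\xi,\xi'$ be independent and identically distributed, with finite support in a linear subspace $V$ of dimension at most $n$. For every $x$,*
$$h(x)^2\le K_n\,\mathbb E\,h(x+\xi-\xi')^2 .$$

**Proof.** Let $\nu$ be the law of $\xi$, and consider the matrix $B_{uv}=\sqrt{\nu(u)\nu(v)}\,h(x+u-v)$. By translation invariance, each function $u\mapsto h(x+u-v)$ lies in the restriction of $E(W)$ to $V$. This restriction has dimension at most $K_n$, so $\operatorname{rank}B\le K_n$. Since $\operatorname{tr}B=h(x)$, the claim follows from $(\operatorname{tr}B)^2\le\operatorname{rank}(B)\|B\|_F^2$. ∎

We apply Lemma 3 twice. The first application controls $h$ on a face of the simplex. For $I\subseteq[m]$ with $|I|=n\ge2$, let $\mathcal X_I$ be the set of grid points supported in $I$. Define a distribution on $\mathcal X_I$ and a constant by
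$$\mu_I(y)\propto\sum_{i\in I}\prod_{j\in I\setminus\{i\}}\frac1{1+Qy_j},\qquad D_n=\big(2n(1+\log(Q+1))\big)^n .$$

**Lemma 4.** *For every $x\in\mathcal X_I$, we have $h(x)^2\le K_nD_n\,\mathbb E_{\mu_I}h^2$.*

**Proof.** Let $x_i$ be a largest coordinate of $x$. For $j\in I\setminus\{i\}$, let $\zeta_j$ be independent and uniform on $\{0,\dots,\lfloor Qx_j/n\rfloor\}$. Put $\xi=Q^{-1}\sum_j\zeta_j(e_j-e_i)$ and $Y=x+\xi-\xi'$.

Coordinate $i$ loses at most $(n-1)x_i/n$, so $Y\in\mathcal X_I$. Also $Y_j\le2x_j$ for $j\ne i$. Thus, for every possible value $y$,
$$\Pr[Y=y]\le\prod_{j\in I\setminus\{i\}}\frac1{1+\lfloor Qx_j/n\rfloor}\le\prod_{j\in I\setminus\{i\}}\frac{2n}{1+Qy_j}.$$
The normalizing constant of $\mu_I$ is at most $n(1+\log(Q+1))^{n-1}$. Hence $\Pr[Y=y]\le D_n\mu_I(y)$, and Lemma 3 finishes the proof. ∎

The second application shows that small faces control the whole simplex.

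**Lemma 5.** *Let $b$ be a positive integer with $2K_b\le e^{b/32}$, and let $\tau=\lceil32\log m\rceil$. Then*
$$\max_{x\in\mathcal X}|h(x)|\le e^{\tau b/64}\max_{x\in\mathcal X,\ |\operatorname{supp}x|\le2b}|h(x)| .$$

**Proof.** For real $t\ge2b$, let $B_t$ be the maximum of $|h|$ over grid points with at most $t$ nonzero coordinates. Put $t'=\max\{2b,31t/32\}$. It suffices to prove $B_t^2\le2K_bB_{t'}^2$ and iterate $\tau$ times.

Let $x$ attain $B_t$, and let $t_0$ be the size of its support. If $t_0\le2b$ there is nothing to prove. Otherwise, form $b$ groups of pairs of support coordinates, with all pairs disjoint and $\lfloor t_0/(2b)\rfloor\ge t_0/(4b)$ pairs in each group. Order each pair $(i,j)$ so that $x_i\le x_j$, and put
$$v_k=\sum_{(i,j)\text{ in group }k}x_i(e_j-e_i),\qquad \xi=\sum_{k=1}^b\zeta_kv_k,$$
where $\zeta$ is uniform on $\{0,1\}^b$.

In $Y=x+\xi-\xi'$, each pair is unchanged, or becomes $(0,x_i+x_j)$, or becomes $(2x_i,x_j-x_i)$. Thus $Y\in\mathcal X$, and its support is contained in that of $x$.

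Independently for each group, with probability $1/4$, the first coordinate of every pair vanishes. By Hoeffding's inequality, this happens in at least $b/8$ groups except with probability $e^{-b/32}$. In that event the support shrinks by at least $t_0/32$. Lemma 3 gives
$$B_t^2\le K_b\big(B_{t'}^2+e^{-b/32}B_t^2\big)\le K_bB_{t'}^2+\tfrac12B_t^2 .\qquad∎$$

## 5 Proofs of the Upper Bounds

### 5.1 Estimating the Response

**Lemma 6.** *Let $|I|=n\ge2$ and $R=C_0n\Lambda$, where $C_0$ is a large absolute integer and $\Lambda$ is as in Theorem 3. Using*
$$m^6(n\Lambda)^{O(n)}\sigma^{-3}\eta^{-2}\log(1/\beta)$$
*independent queries drawn from $\mu_I$, one can define a set of accepted instances with two properties. The true instance is accepted with probability at least $1-\beta$. The responses of any two accepted instances differ by at most $\eta$ on $\mathcal X_I$.*

**Proof.** Take $\gamma=1/(2M)$ and $r=R$, and put $H=K_nD_n$. Then
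$$J=68mRM,\qquad K_n\le204\,mRM^2(R+1)^n,\qquad\delta=12LM2^{-R}.$$
Since $\log n\le\Lambda$, we have $\log(LM\sqrt H/\eta)=O(n\Lambda+n\log C_0)$. For large $C_0$, therefore, $\delta(1+\sqrt H)\le\eta/2$.

Fix $W$ with $|W|\le J$, and fix $x\in\mathcal X_I$. By Lemma 4, evaluation at $x$ has norm at most $\sqrt H$ on $E(W)$, viewed as a subspace of $L^2(\mu_I)$. So there is $\psi_{W,x}\in E(W)$ with
$$h(x)=\mathbb E_{\mu_I}[\psi_{W,x}h]\ \text{ for all }h\in E(W),\qquad\mathbb E_{\mu_I}\psi_{W,x}^2\le H .$$
Applying Lemma 4 to $\psi_{W,x}$ gives $|\psi_{W,x}|\le H$ on $\mathcal X_I$.

Let $y_1,\dots,y_N$ be the queries and $o_1,\dots,o_N$ the outcomes. Accept an instance with response $\Gamma'$ if, for all $W$, $x$ and $j$,
$$\Big|\frac1N\sum_t\psi_{W,x}(y_t)\mathbf 1\{o_t\ge j\}-\mathbb E_{\mu_I}[\psi_{W,x}\Gamma'_j]\Big|\le\frac\eta4 .$$

There are at most $m(Q+1)^n(4M+1)^{mJ}$ such tests. By Bernstein's inequality, the true instance passes all of them with probability at least $1-\beta$ for some
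$$N=O\big(H\eta^{-2}(mJ\log M+\log(1/\beta))\big).$$
This is within the stated budget. The response is linear in $\mathcal D$, so the same argument covers independent agents whose distributions average to $\mathcal D$.

Finally, let $\varphi$ be the difference between the $j$-th responses of two accepted instances. By Lemma 2, it is within $\delta$ of some $h\in E(W)$. For $x\in\mathcal X_I$,
$$|\varphi(x)|\le\delta+|\mathbb E_{\mu_I}[\psi_{W,x}h]|\le\delta+\delta\sqrt H+|\mathbb E_{\mu_I}[\psi_{W,x}\varphi]|\le\eta .\qquad∎$$

**Proof of Theorem 3.** For (a), apply Lemma 6 with $I=[m]$ and output the response of any accepted instance. Here and below, if no instance is accepted, use an arbitrary one.

For (b), put $b=128A\Lambda$, where $A$ is a large absolute integer. If $m\le2b$, part (a) suffices. Otherwise put
$$\tau=\lceil32\log m\rceil\le32\Lambda,\qquad\eta'=\tfrac13\eta\,e^{-\tau b/64}.$$
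Apply Lemma 6 to every $I$ of size $2b$, with accuracy $\eta'$ and failure probability $\beta m^{-2b}$. These applications share one value of $R$, which satisfies $\tau b/16\le R=O(A^2\Lambda^3)$. Together they use $\exp(O(\Lambda\log(m\Lambda)))\log(1/\beta)$ queries.

Output the response of an instance accepted on every face. With probability at least $1-\beta$, each $\varphi=\widehat\Gamma_j-\Gamma_j$ satisfies $|\varphi|\le\eta'$ at all grid points with support size at most $2b$.

Now apply Lemma 2 with different approximation parameters:
$$1/\gamma=M\lceil e^{b/128}\rceil,\qquad r=4\tau\le b/A .$$
For large $A$,
$$\binom{b+r}{b}\le(e(A+1))^{b/A}\le e^{b/128},\qquad 408\,LmRM^2/\eta\le e^{2A\Lambda}=e^{b/64}.$$
The second inequality holds because the logarithm of its left side is $O(\Lambda+\log A)$. Consequently,
$$2K_b\le408\,mRM^2e^{b/64}\le e^{b/32},\qquad\delta\le12LMe^{-\tau b/32}\le\eta' .$$
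Apply Lemma 5 to the approximant of $\varphi$. On all of $\mathcal X$, this gives $|\varphi|\le\delta+e^{\tau b/64}(\eta'+\delta)\le\eta$. ∎

### 5.2 From Responses to Contracts

Fix an admissible partition, possibly the one into singletons, and make queries in its coarse instance. Let $\overline U(x)$ be the principal's expected utility from querying $x$, measured with the true values.

The perturbation changes each payment by at most $\alpha+\sigma$. Coarsening changes each value by at most $\sigma$. So an $\eta$-accurate response gives
$$|\widehat U(x)-\overline U(x)|\le2\eta+\alpha+2\sigma\qquad\text{for all }x\in\mathcal X.\tag{1}$$

**Lemma 7.**

*(i) Let $\sigma=\alpha^2$. Suppose every non-singleton cell has probability at most $12\sigma$ under every query in $\mathcal X$. Then $\max_{\mathcal X}\overline U\ge\mathtt{OPT}-34\alpha$.*

*(ii) Suppose the costs are $\lambda$-strongly convex, the cells are singletons, and $\alpha=0$. Then $\max_{\mathcal X}\overline U\ge\mathtt{OPT}-(3+6L^2/\lambda)\sigma$.*

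**Proof.** Fix a contract $s^*$ with $s^*_1=0$. Let $s^+$ pay, on each cell, the maximum of $s^*$ on that cell. Round the increments of $s^+$ down to multiples of $1/Q$ to obtain $x\in\mathcal X$. The rounding errors sum to at most $\sigma$.

Let $S$ be the random contract posted when $x$ is queried. For a given agent, let $a$ and $a'$ be the responses to $s^*$ and $S$.

(i) Write $S=(1-\alpha)s^*+\alpha\boldsymbol\pi+z$. If $\boldsymbol\pi^+$ denotes the coarse values, then
$$z=\rho(s^+-s^*)+\big[\rho(s(x)-s^+)+\alpha(\boldsymbol\pi^+-\boldsymbol\pi)+\sigma(s(Z)-s^*)\big].$$
The bracket has maximum norm at most $3\sigma$, so $z\ge-3\sigma$ in every coordinate. The oscillations of $s^*$ over the cells sum to at most one. The hypothesis on the cells therefore gives $\mathbb E\langle z,f(a')\rangle\le15\sigma$.

Adding the agent's two incentive constraints yields
$$\alpha\,u_{\mathsf P}(a';s^*)+\langle z,f(a')\rangle\ge\alpha\,u_{\mathsf P}(a;s^*)+\langle z,f(a)\rangle .$$
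Hence $\mathbb E\,u_{\mathsf P}(a';s^*)\ge U(s^*)-18\alpha$. Since $u_{\mathsf P}(a';S)=(1-\alpha)u_{\mathsf P}(a';s^*)-\langle z,f(a')\rangle$, we obtain $\overline U(x)\ge U(s^*)-34\alpha$.

(ii) The increments of $S$ and $s^*$ differ by at most $3\sigma$ in total. The agent's objectives are $\lambda$-strongly concave, so adding the two incentive constraints gives $\lambda(a-a')^2\le3\sigma L|a-a'|$. The principal's utility therefore changes by at most $3\sigma+2L|a-a'|\le(3+6L^2/\lambda)\sigma$. ∎

**Proof of Theorem 2.** Use singleton cells and Theorem 3(a), with $\eta$ and $\beta$ small multiples of $\varepsilon$. For strongly convex costs, take $\alpha=0$ and $\sigma=\Theta(\varepsilon)$. For convex costs, take $\alpha=\Theta(\varepsilon)$ and $\sigma=\alpha^2$.

By (1) and Lemma 7, step 4 of Algorithm 1 then has expected loss at most $\varepsilon$. It uses $N=\widetilde O(\varepsilon^{-c})$ rounds, where $c=5$ and $c=8$ respectively. Committing to the output gives stochastic regret $O(N+\varepsilon T)$. Take $\varepsilon=T^{-1/(c+1)}$.

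For adversarial arrivals, divide time into blocks of length $B=N\lceil1/\varepsilon\rceil$. Divide each block into $N$ equal parts, and use one uniformly random round of each part for estimation. The selected agents are independent, and their distributions average to the block's empirical distribution. By Theorem 3(a) and (1), we estimate the block's $\overline U$ with expected uniform error $O(\varepsilon)$.

Run Hedge [11] on $\mathcal X$ across blocks, with the estimates $\widehat U\in[-1,1]$ as payoffs. In the remaining rounds, query points drawn from Hedge's current distribution. Lemma 7, applied to the empirical distribution of all $T$ costs, compares the best grid point with the best contract. The regret is
$$O\big(\varepsilon T+B+\sqrt{TB\log|\mathcal X|}\big).$$
Taking $\varepsilon=T^{-1/(c+3)}$ gives the exponents $7/8$ and $10/11$. ∎

### 5.3 Removing the Dependence on the Number of Outcomes

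**Proof of the upper bound in Theorem 1.** If $m\le1/\varepsilon$, then $\Lambda=\Theta(\ell)$. The claim follows from Theorem 3(b), (1) and Lemma 7(i). For $m>1/\varepsilon$, we must show that $e^{O(\ell^2)}$ rounds suffice.

*Landmarks.* Choose $O(L/\sigma)$ efforts such that every effort is within $\sigma/(4L)$ of one of them. For each chosen effort, mark the quantiles of its outcome distribution at all multiples of $\sigma/2$. Call the $O(L/\sigma^2)$ marked outcomes *landmarks*. The algorithm does not know them.

The probability of an interval of outcomes is $2L$-Lipschitz in effort. So an interval containing no landmark has probability at most $\sigma$ under every effort, and hence under every query.

*Progress.* Suppose the estimates in step 2 are accurate. A cell selected in step 3 then has true probability above $8\sigma$. By the Dvoretzky–Kiefer–Wolfowitz inequality [14], $O(\sigma^{-2}\log(1/\beta))$ queries estimate all interval probabilities to within $\sigma$, except with probability $\beta$.

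The cell thus has empirical probability above $7\sigma$. Let $j$ be its empirical median. The parts of the cell weakly below and weakly above $j$ each have true probability above $\sigma$, so each contains a landmark. Either $j$ is a landmark, or there are landmarks on both sides of it. In both cases the split increases
$$\#\{\text{cells containing a landmark}\}+\#\{\text{landmarks that form singleton cells}\}.$$
There are therefore $O(L/\sigma^2)$ splits and $O(L/\sigma^2)$ cells.

*Conclusion.* Cap the number of iterations at this bound. Give each step failure probability $\beta$ equal to a small multiple of $\varepsilon\sigma^2/L$. Each call to Theorem 3(b) costs $e^{O(\ell^2)}$ rounds.

If no step fails, then at termination every non-singleton cell has probability at most $12\sigma$ under every query in $\mathcal X$. By (1) and Lemma 7(i), the expected loss is at most $34\alpha+2(\alpha+4\sigma)<\varepsilon/2$. Failures contribute at most a further $\varepsilon/2$. ∎

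**Proof of Proposition 1.** Use $\alpha,\sigma,\eta$ as in Algorithm 1. The landmarks are now known, so we can take an admissible partition in which each is a singleton. Lemma 7(i) applies, and the coarse instance has $m=O(L/\sigma^2)$ outcomes.

The space $E(W)$ of Lemma 2 is also known. Take $r=2$ and $R=\lceil2\log_2(1/\gamma)\rceil$. Then $\delta K_m=O(Lm^3RM^4\gamma)$, which is at most $\eta$ for some $1/\gamma=(L/\varepsilon)^{O(1)}$.

Choose at most $K_m$ grid points that maximize the absolute evaluation determinant of a basis of $E(W)|_{\mathcal X}$; these form a barycentric spanner [4]. By Cramer's rule, every element of the space is interpolated from these points with coefficients in $[-1,1]$. Estimate $\Gamma$ at these points to accuracy $\eta/K_m$ and interpolate. The uniform error is $O(\eta)$, and (1) completes the proof. ∎

## 6 Proof of the Lower Bound

We hide a small profitable region in a population whose response is otherwise affine in the contract. The affine part will be identical across instances, although their technologies differ. Auxiliary notation in this section is local.

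Let $n\ge7$ and $\Lambda=2^n$. Let $k,q$ be positive integers with $2\le k\le n$ and $d:=kq\le\Lambda$. Put
$$\chi=15\Big(\frac{30}{qn}\Big)^{k-1}.$$

**Proposition 2.** *If $\chi\le\Lambda^{-7}$, then $N(d+1,\Lambda^{-66})>1/(4\chi)$. This holds already for $L=1$ and nondecreasing $G_j$.*

We drop the slack coordinate and renumber. A contract is now a vector $x\in\mathbb R^d_{\ge0}$ with $\|x\|_1\le1$. An outcome distribution is a *tail vector*, meaning a vector in $[0,1]^d$ with nonincreasing entries. The values are equally spaced, so $p=(1/d,\dots,1/d)$.

### Step 1. The hidden perturbation

Let $\phi$ be a translate of the density of a sum of $k+2$ independent uniform variables on $[0,1]$. Its support has length $k+2$, and $|\phi^{(r)}|\le2^r$ for $r\le k$. Define
$$\Phi(z)=\sum_{v\in\{0,1\}^k}(-1)^{|v|}\phi(z+|v|).$$

The function $\Phi$ has integral zero and is supported on an interval of length $2k+2$. Its Fourier transform at frequency $\pi$ has modulus $2^k(2/\pi)^{k+2}\ge1/2$. Its positive part therefore has integral at least $1/4$, and $\max\Phi\ge1/(16k)$. Choose the translate so that this maximum is attained at $\Lambda^4k$. Then $\operatorname{supp}\phi\subset(0,2\Lambda^4k)$.

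Split $[d]$ into $k$ groups of size $q$. The hidden parameter $\theta$ specifies, independently and uniformly for each group $b$, a coordinate $j_b$ in that group and a scale $i_b\in[n]$. Put $\omega_j=2^{i_b}\Lambda^{34}$ for every $j$ in group $b$. Define
$$W_v=\Lambda^4\omega+\sum_{b=1}^kv_b\,\omega_{j_b}e_{j_b},\qquad H_\theta(x)=\sum_{v\in\{0,1\}^k}(-1)^{|v|}\phi(\langle W_v,x\rangle)\,W_v .$$

**Lemma 8.** *For every contract $x$, $\mathbb E_\theta\|H_\theta(x)\|_1\le2\Lambda^{40}\chi$. For every $\theta$, there is a contract $x^\theta$ with $\|x^\theta\|_1\le\Lambda^{-33}$ and $\langle p-x^\theta,H_\theta(x^\theta)\rangle\ge\Lambda^{34}$.*

**Proof.** Write
$$H_\theta=\Lambda^4D_0\,\omega+\sum_bD_b\,\omega_{j_b}e_{j_b},$$
where $D_0=\sum_v(-1)^{|v|}\phi(\langle W_v,x\rangle)$ and $D_b$ is the same sum restricted to $v_b=1$. Up to sign, these are finite differences of $\phi$ with steps $t_b=\omega_{j_b}x_{j_b}$. They vanish if $\langle\omega,x\rangle>2k$. Hence
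$$|D_0|\le2^ke^{2k-\langle\omega,x\rangle}\prod_bt_b,\qquad|D_b|\le2^{k-1}e^{2k-\langle\omega,x\rangle}\prod_{b'\ne b}t_{b'} .$$

Let $y_b=\Lambda^{34}\sum_{j\text{ in group }b}x_j$, so that $\langle\omega,x\rangle=\sum_b2^{i_b}y_b$. Using $ze^{-z}\le2\int_{z/2}^ze^{-u}\,du$, we get
$$\mathbb E\big[t_be^{-2^{i_b}y_b}\big]=\frac1{qn}\sum_{i=1}^n2^iy_be^{-2^iy_b}\le\frac2{qn}.$$
By independence across groups, $\mathbb E|D_0|\le\chi$ and $\mathbb E|D_b|\le\chi$. Thus $\mathbb E\|H_\theta(x)\|_1\le\Lambda^{35}(d\Lambda^4+k)\chi\le2\Lambda^{40}\chi$.

For the second claim, take $x^\theta=\sum_be_{j_b}/\omega_{j_b}$, whose norm is at most $k\Lambda^{-34}\le\Lambda^{-33}$. At this point every $t_b$ equals $1$ and $\langle\omega,x^\theta\rangle=k$. So $D_0=\Phi(\Lambda^4k)\ge1/(16k)$, while $|D_b|\le2^k\le\Lambda$. Every entry of $H_\theta(x^\theta)$ is therefore at least $2\Lambda^{34}$. Every entry of $p-x^\theta$ is at least $1/(2d)$. ∎

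### Step 2. The technology

Split $[0,1]$ into $P=d+2^k\le2\Lambda$ equal intervals, and put $\beta_i=1-i/(2P)$. On interval $i$, the derivative $g$ will be a constant vector $w_i$. The last $2^k$ vectors generate $H_\theta$, and the first $d$ vectors conceal them.

*The last vectors.* Enumerate $\{0,1\}^k$ as $v(1),\dots,v(2^k)$. Put
$$w_{d+i}=\tau_iW_{v(i)},\qquad\tau_i=\Lambda^{-48}(1+\Lambda^{-4})^{-i}\in[\tfrac12\Lambda^{-48},\Lambda^{-48}].$$
Since $\Lambda^4\omega\le W_v\le(\Lambda^4+1)\omega$, these vectors are positive and coordinatewise nonincreasing in $i$. Their entries are at most $\Lambda^{-8}$. Hence $B=\sum_{i>d}\beta_iw_iw_i^\top$ has operator norm at most $\Lambda^{-14}$.

*The first vectors.* Put $h=(d,d-1,\dots,1)$ and $\nu=1/(12d^2)\ge\Lambda^{-3}$. Let $u_1,\dots,u_d$ be the columns of $\nu(I+2hh^\top)$. The entries of this matrix lie in $[2\nu,1/4]$. They decrease by at least $\nu$ at each step along a row or a column.

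Let $V$ have columns $\sqrt{\beta_i}\,u_i$, and put $A=VV^\top/P$. The matrix $A$ does not depend on $\theta$, and its entries lie in $[0,1/16]$. Also $\|V\|\le\Lambda$ and $\|V^{-1}\|^2\le2\Lambda^6$, so $\|V^{-1}BV^{-\top}\|\le2\Lambda^{-8}$. Define
$$V_\theta=V\,(I-V^{-1}BV^{-\top})^{1/2}.$$
Then $V_\theta V_\theta^\top=PA-B$ and $\|V_\theta-V\|\le2\Lambda^{-7}$.

For $i\le d$, let $\sqrt{\beta_i}\,w_i$ be column $i$ of $V_\theta$. Then $\|w_i-u_i\|_\infty\le3\Lambda^{-7}\le\nu/4$. It follows that
$$w_1\ge w_2\ge\dots\ge w_P>0,\qquad\frac1P\sum_{i=1}^P\beta_iw_iw_i^\top=A.\tag{2}$$

*Validity.* Set $G(a)=Ap+\int_0^ag$. Each coordinate is increasing, concave and $1$-Lipschitz, with values in $[0,1]$.

It remains to check that $G(a)$ has nonincreasing entries. The vector $Ap$ does, because it is a nonnegative combination of the $u_i$. For $i\le d$, consecutive entries of $w_i$ decrease by at least $\nu/2$. So the claim holds for $a\le d/P$, and at $a=d/P$ the gaps are at least $d\nu/(2P)\ge\Lambda^{-4}/2$. The remaining intervals change each gap by at most $\Lambda^{-8}$. Thus every $G(a)$ is a tail vector.

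### Step 3. The costs

Put $\kappa=\Lambda^{-99}$. For $z\ge0$ define
$$F_i(z)=\beta_iz\quad(i\le d),\qquad F_{d+i}(z)=\beta_{d+i}z+(-1)^{|v(i)|}\frac{P\kappa}{\tau_i}\,\phi(z/\tau_i)\quad(i\le2^k).$$

Each $F_i$ vanishes at zero. Its slope differs from $\beta_i$ by at most $8P\Lambda^{-3}\le1/(4P)$. Hence $F_1\ge\dots\ge F_P$, and each $F_i$ is an increasing bijection of $[0,\infty)$ with slope at most one.

An agent draws $\xi$ uniformly from $[0,1]$ and has marginal cost $F_i^{-1}(\xi)$ on interval $i$. This cost function is nondecreasing and convex. Under contract $x$, the agent almost surely stops at an endpoint of an interval, and works through interval $i$ with probability $F_i(\langle w_i,x\rangle)$. By (2), the tail vector of the observed outcome is
$$Ap+\frac1P\sum_iF_i(\langle w_i,x\rangle)\,w_i=A(p+x)+\kappa H_\theta(x).$$
The principal's utility is therefore
$$U_\theta(x)=p^\top Ap-x^\top Ax+\kappa\langle p-x,H_\theta(x)\rangle.\tag{3}$$

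### Step 4. Indistinguishability

**Proof of Proposition 2.** Put $Z_\theta(x)=\kappa\|H_\theta(x)\|_1$. By Lemma 8 and (3),
$$\mathtt{OPT}_\theta\ge p^\top Ap+\tfrac12\Lambda^{-65},\qquad U_\theta(x)\le p^\top Ap+Z_\theta(x),\qquad\mathbb E_\theta Z_\theta(x)\le2\Lambda^{-59}\chi .$$

Consider a reference environment in which contract $x$ produces the tail vector $A(p+x)$. This is a valid distribution and does not depend on $\theta$. Its total variation distance from the distribution in instance $\theta$ is at most $Z_\theta(x)$.

Take any adaptive learner that uses $N\le1/(4\chi)$ rounds. Couple its runs in the two environments round by round. The reference queries are independent of $\theta$. Averaged over $\theta$, the two runs therefore differ with probability at most $N\chi\le1/4$.

The reference output $\hat x$ is also independent of $\theta$. By Markov's inequality,
$$\Pr\big[Z_\theta(\hat x)\ge\tfrac14\Lambda^{-65}\big]\le8\Lambda^6\chi\le\tfrac1{16}.$$
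So with probability above $1/2$, the learner loses at least $\Lambda^{-65}/4$. For some $\theta$, its expected loss exceeds $\Lambda^{-66}$. ∎

**Proof of the lower bound in Theorem 1.** Adding outcomes that never occur shows that $N(m,\varepsilon)$ is nondecreasing in $m$.

We first show $N(2,\varepsilon)>1/(32\varepsilon)$. Take $\boldsymbol\pi=(0,1)$ and success probability $a$. Let the cost be $a/4$ with probability $2/3\pm8\varepsilon$, and $a/2$ otherwise. In the plus instance, any bonus of at least $1/2$ loses at least $6\varepsilon$. In the minus instance, any smaller bonus does. After at most $1/(32\varepsilon)$ rounds, the two transcripts are within total variation distance $1/2$. So on one of the instances the expected loss is at least $6\varepsilon/4$.

This gives $\log N=\Omega(\ell)$ and settles $m=2$. For $m\ge3$, take
$$n=\Big\lfloor\frac{\log_2(1/\varepsilon)}{66}\Big\rfloor,\quad d_0=\min\{m-1,2^n\},\quad k=\min\{d_0,n\},\quad q=\lfloor d_0/k\rfloor .$$
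If $\chi\le\Lambda^{-7}$, Proposition 2 gives $N(m,\varepsilon)>1/(4\chi)$. Otherwise $1/(4\chi)<\Lambda^7\le1/(32\varepsilon)$, and the same inequality follows from the previous paragraph.

Since $qn\ge\max\{n,d_0/2\}$, for small $\varepsilon$ we have
$$\log\frac1{4\chi}=(k-1)\log\frac{qn}{30}-\log60=\Omega\Big(\min\{m,\ell\}\log\big(\ell+\min\{m,1/\varepsilon\}\big)\Big).\qquad∎$$

**Remark 1.** Take $n=k=m-1$ and $q=1$ in Proposition 2. For large $m$, this gives $N(m,2^{-66(m-1)})\ge m^{(1-o(1))m}$, which proves the claim made after Theorem 2.

## 7 Conclusion and Discussion

Under CDFC, a monotone contract prices each increment of effort separately. When agents share a technology, these prices are governed by a single curve. This structure lets the principal predict the response to any contract without identifying the technology or any agent's cost. The resulting sample complexity is quasi-polynomial, and it cannot be made polynomial.

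Three questions remain open.

1. What is the optimal regret exponent for large fixed $m$?
2. Our hard instances have piecewise linear costs and need not have monotone likelihood ratios. Does uniform strong convexity, or the monotone likelihood ratio property, permit a bound polynomial in $m$ and $1/\varepsilon$?
3. Can the sample complexity of Theorem 1 be matched in running time?
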